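\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\UN}{\mathbb{U}_N}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}

\title{Rates of Bulk Convergence and Multiple Eigenvalues\\ for Designs in the Classical Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $t$-design in a compact matrix group is a probability measure whose moments up to degree $t$ are those of the Haar measure. For the unitary, special orthogonal and compact symplectic groups of rank $N$, we show that the number of eigenangles of a $t$-design in any arc is within $CN/t$ of its Haar law in the $L^1$-Wasserstein distance. This order is optimal for $t\ge N$, and all $t$-designs have the sine process as their bulk limit exactly when $t/N\to\infty$. On the unitary group, we show that the largest possible expected proportion of multiple eigenvalues is $(1+o(1))(N^3-N)/t^3$ as $t/N\to\infty$. Passing to the limit, we obtain stationary point processes with multiple points whose correlations of all orders agree with those of the sine process on any given bandwidth $B$. The largest possible proportion of multiple points is asymptotic to $B^{-3}$ as $B\to\infty$. For $B=1$, which contains the Rudnick--Sarnak range, an explicit example has proportion $1/48$.
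\end{abstract}

\section{Introduction}

The bulk eigenangles of a Haar distributed matrix from a classical compact group converge to the sine process. Cai \cite{Cai} bounded the rate for counting functions in a fixed window by $O(N^{-2})$ on the unitary group and by $O(N^{-1})$ on the other groups. The matrices met in applications are seldom exactly Haar distributed. In quantum information one works with ensembles that reproduce finitely many Haar moments \cite{DCEL}. In number theory, the known correlations of zeros of the Riemann zeta function \cite{Mon,Hej,RS} correspond to the moments of degree at most $N$ of an $N\times N$ unitary matrix. This paper asks how much of the bulk behavior is determined by the moments up to a given degree.

Throughout, $G$ is one of $\UN$, $\mathbb{SO}_{2N}$, $\mathbb{SO}_{2N+1}$ and $\mathbb{SP}_{2N}$, with $N\ge2$, and $t$ is a positive integer. A probability measure $\nu$ on $\UN$ is a \textbf{$t$-design} if it agrees with the Haar measure on all polynomials of degree at most $t$ in the entries and at most $t$ in their conjugates. On the other groups we require agreement on polynomials of degree at most $t$ in the entries. A common definition on $\UN$ uses only monomials whose two degrees are equal. Such a measure becomes a design in our sense after multiplication by an independent uniform phase, which changes neither spacings nor multiplicities.

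We write eigenvalues as $e(\theta)=e^{2\pi i\theta}$, with \textbf{eigenangles} $\theta\in\T=\R/\Z$, and always list them with multiplicity. An arc is an interval in $\T$ of length strictly between $0$ and $1$. The \textbf{counting function} $\mathcal N_\nu(I)$ is the number of eigenangles in the arc $I$ of a matrix with law $\nu$. The \textbf{bulk process} is obtained by centering the eigenangles at $1/4$ and multiplying by $N$ on $\UN$, and by $2N$ on the other groups. The \textbf{sine process} is the determinantal process on $\R$ with kernel $K_{Sine}(x,y)=\sin\pi(x-y)/(\pi(x-y))$. The convergence of the Haar bulk process to it follows from the next formulas.

\begin{proposition}[{\cite[Proposition 3.9]{Meckes}}]\label{kernel}
Let $D_M(x)=\sin(\pi Mx)/\sin(\pi x)$. Under the Haar measure, the eigenangles in $\UN$ form a determinantal process on $[0,1)$ with kernel $D_N(x-y)$. In the other groups the eigenangles are $\pm\theta_1,\dots,\pm\theta_N$, together with $0$ in $\mathbb{SO}_{2N+1}$. The $\theta_j$ form a determinantal process on $[0,\frac12]$ with the following kernel.
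\begin{center}
\begin{tabular}{cc}
\hline
$\mathbb{SO}_{2N}$ & $D_{2N-1}(x-y)+D_{2N-1}(x+y)$\\
$\mathbb{SO}_{2N+1}$ & $D_{2N}(x-y)-D_{2N}(x+y)$\\
$\mathbb{SP}_{2N}$ & $D_{2N+1}(x-y)-D_{2N+1}(x+y)$\\
\hline
\end{tabular}
\end{center}
Each kernel defines an orthogonal projection of rank $N$.
\end{proposition}

For integer-valued random variables, the \textbf{$L^1$-Wasserstein distance} is
\[
W_1(X,Y)=\sup_\gamma|\E\gamma(X)-\E\gamma(Y)|,
\]
where $\gamma$ ranges over the $1$-Lipschitz functions on $\Z$.

The closest earlier work concerns the Alternative Hypothesis for the zeta function. Tao \cite{Tao} and Lagarias and Rodgers \cite{LR1} showed that a determinantal process on the half-integers has all the correlations computed by Rudnick and Sarnak. Lagarias and Rodgers \cite{LR2} then treated other lattices and bandwidths. These examples show that moments of degree $O(N)$ do not force the sine process, but their points are simple and uniformly separated. They leave open whether correlations of all orders, on a bounded band, force almost all points to be simple. Montgomery \cite{Mon} deduced from the pair correlation, under the Riemann Hypothesis, that at least two thirds of the zeros are simple. See \cite{CCLM} for the extremal problems behind this method.

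We first find the optimal rate of convergence for designs, uniformly in the length of the window. We then show that correlations of all orders on a bounded band never force almost all points to be simple. For large bandwidth, we show that they give no improvement at leading order over Montgomery's use of the pair correlation alone.

\section{Statement of the results}

Put $p_k=\operatorname{tr}U^k$. For any probability measure $\nu$ on $G$, let
\[
\varepsilon_t(\nu)=\max\left|\E_\nu\,p_{k_1}\cdots p_{k_l}-\E_{Haar}\,p_{k_1}\cdots p_{k_l}\right|,
\]
where the maximum is over lists of nonzero integers with $\sum|k_i|\le t$. This quantity vanishes for a $t$-design.

\begin{theorem}\label{counts}
There is an absolute constant $C$ such that, for every probability measure $\nu$ on $G$, every $t$ and every arc $I$,
\[
W_1\big(\mathcal N_\nu(I),\mathcal N_{Haar}(I)\big)\le \frac{CN}{t}+Ct^C\varepsilon_t(\nu).
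\]
For each $G$ and each $t\ge N$, there are a $t$-design and an arc for which the left side is at least $N/(4t)$.
\end{theorem}

On $\UN$, let $F_\nu(s)$ be the expected proportion of the $N$ cyclic nearest neighbor spacings that are at most $s/N$.

\begin{theorem}\label{spacing}
There is an absolute constant $C$ such that every $t$-design on $\UN$ satisfies
\[
\sup_s|F_\nu(s)-F_{Haar}(s)|\le CN/t.
\]
For each $t\ge N$, there is a $t$-design for which the left side is at least $N/(48t)$.
\end{theorem}

The next theorem is our main result on level repulsion. Let $\fm_r(\nu)$ be the expected proportion of the $N$ eigenvalues that have multiplicity at least $r$. Let $\fm_r(N,t)$ be its supremum over the $t$-designs on $\UN$.

\begin{theorem}\label{multiple}
\leavevmode
\begin{enumerate}
\item[(a)] For all $N\ge2$ and $t\ge1$,
\[
\frac{N^3-N}{6(N+t)^3}\le\fm_2(N,t)\le\frac{N^3-N}{(t+1)(t+2)(t+3)}.
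\]
\item[(b)] As $t/N\to\infty$, uniformly in $N\ge2$,
\[
\fm_2(N,t)=(1+o(1))\frac{N^3-N}{t^3}.
\]
\item[(c)] For each $r\ge2$ there are $c_r,C_r>0$ such that, whenever $t\ge N\ge r$,
\[
c_r(N/t)^{r^2-1}\le\fm_r(N,t)\le C_r(N/t)^{r^2-1}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{threshold}
Let $N\to\infty$ and $t=t_N$.
\begin{enumerate}
\item[(a)] In each of the four families of groups, the bulk processes of all sequences of $t_N$-designs converge to the sine process if and only if $t_N/N\to\infty$.
\item[(b)] All sequences of $t_N$-designs on $\UN$ have simple spectrum with probability tending to one if and only if $t_N/N^{4/3}\to\infty$. If $t_N=o(N^{4/3})$, some sequence has a double eigenvalue with probability tending to one.
\end{enumerate}
\end{corollary}

Now let $\mathcal X=\{x_j\}$ be a stationary point process on $\R$, with repeated points allowed. We use the convention $\widehat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. Following \cite{LR2}, we say that $\mathcal X$ \textbf{mimics the sine process at bandwidth $B$} if
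\begin{equation}\label{mimic}
\E\sum_{j_1,\dots,j_k\text{ distinct}}f(x_{j_1},\dots,x_{j_k})=\int_{\R^k}f(x)\det\big(K_{Sine}(x_i,x_j)\big)_{i,j=1}^k\,dx
\end{equation}
for every $k\ge1$ and every Schwartz function $f$ with $\widehat f$ supported in $[-B,B]^k$. The left side is required to converge absolutely. Such a process has intensity one. Let $\fm_r(\mathcal X)$ be the intensity, counted with multiplicity, of its points of multiplicity at least $r$.

\begin{theorem}\label{line}
Let $B>0$, and consider the stationary processes that mimic the sine process at bandwidth $B$.
\begin{enumerate}
\item[(a)] One of them is supported on a random translate of $\frac1{2(1+B)}\Z$ and has $\fm_2(\mathcal X)=\frac1{6(1+B)^3}$.
\item[(b)] All of them satisfy $\fm_2(\mathcal X)\le B^{-3}$, and $\sup_{\mathcal X}\fm_2(\mathcal X)=(1+o(1))B^{-3}$ as $B\to\infty$.
\item[(c)] For every $r\ge2$, one of them has $\fm_r(\mathcal X)>0$.
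\end{enumerate}
\end{theorem}

The correlations of zeta zeros evaluated in \cite{Mon,Hej,RS} involve frequencies with $\sum\xi_i=0$ and $\sum|\xi_i|<2$. These lie in $[-1,1]^k$. By part (a), an argument whose only input is these correlations cannot show that more than $47/48$ of the zeros are simple. No bounded enlargement of the range would give $100\%$. This does not restrict arguments that use other information about $\zeta$. We do not determine the supremum in (b) for any fixed $B$.

In a fixed bulk window, Theorem \ref{counts} and \cite{Cai} bound the distance from a $t$-design to the sine process by $O(N/t+N^{-2})$ on $\UN$ and by $O(N/t+N^{-1})$ on the other groups. For such windows one could also use inclusion--exclusion, as in \cite{KS}, but its constants deteriorate with the length of the window. The constant in Theorem \ref{counts} covers mesoscopic and macroscopic arcs as well.

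\section{Proofs of the results}

\subsection{Decomposition of linear statistics}

We treat two models together. The first is a random matrix $U$ in $G$. In the second, the \textbf{centered model}, $G=\UN$ and $U$ is replaced by $e(-\theta_\iota)U$, where $\iota$ is uniform on $\{1,\dots,N\}$. In the centered model, $p_k$ and $\varepsilon_t$ refer to the new matrix.

In the centered model and in $\mathbb{SO}_{2N+1}$, we discard one copy of the forced eigenangle $0$. Let $L(h)$ be the sum of $h$ over the remaining eigenangles. In this subsection $\E$ denotes expectation when $U$ is Haar distributed.

The first lemma is a variant of the concentration inequality of Breuer and Duits \cite{BD}.

\begin{lemma}\label{expmoment}
We have $\E L(h)\le CN\int h$ for $h\ge0$, and $|\E p_k|\le C$ for $k\ne0$. For every real trigonometric polynomial $h$,
\[
\log\E e^{L(h)-\E L(h)}\le Ce^{4\|h\|_\infty}\min\Big(N\|h\|_2^2,\ \|h\|_\infty^2+\sum_k|k||\widehat h(k)|^2\Big).
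\]
\end{lemma}

\begin{proof}
In the centered model, the remaining eigenangles are determinantal with the projection kernel $D_N(x-y)-D_N(x)D_N(y)/N$. Hence the intensity on $\T$ is $N$, or $M\pm D_M(2x)$ with $M\le2N+1$, or $N-D_N(x)^2/N$. This gives the first two assertions.

Consider a determinantal process given by a finite rank projection $\Pi$ with kernel $K$. The variance of $\sum h(\theta_j)$ is
\[
\|(1-\Pi)h\Pi\|_{HS}^2=\frac12\iint(h(x)-h(y))^2|K(x,y)|^2\,dx\,dy\le\int h(x)^2K(x,x)\,dx.
\]
Let $w=e^{\lambda h/2}$ with $0\le\lambda\le1$. Tilting the law by $e^{\lambda\sum h(\theta_j)}$ replaces $\Pi$ by the projection $\Pi_\lambda$ onto $w\operatorname{Ran}\Pi$. We have
\[
(1-\Pi_\lambda)h\Pi_\lambda=(1-\Pi_\lambda)\,w\,(1-\Pi)h\Pi\,w^{-1}\Pi_\lambda .
\]
Thus the tilted variance is at most $e^{2\|h\|_\infty}$ times the original one. The tilted variance is the second derivative of the logarithm of the moment generating function, so it remains to bound the original variance. On the orthogonal and symplectic groups we apply this argument to the even function $h(x)+h(-x)$.

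The bound $CN\|h\|_2^2$ follows from the intensity. For the other bound, use $|D_M(x)|\le1/|\sin\pi x|$ and
\[
\iint_{\T^2}\frac{(h(x)-h(y))^2}{\sin^2\pi(x-y)}\,dx\,dy=4\sum_k|k||\widehat h(k)|^2.
\]
For an even function, the term $D_M(x+y)$ is handled by the substitution $y\mapsto-y$. The extra term in the centered kernel has $L^2$ norm one, so it contributes at most $C\|h\|_\infty^2$.
\end{proof}

Let $BV(V)$ be the set of real functions on $\T$ with total variation at most $V$ whose value at each point lies between the two one-sided limits.

\begin{lemma}\label{decomp}
Let $f\in BV(V)$ and $m=2^J$ with $J\ge1$. There are real trigonometric polynomials $f_0,\dots,f_{J-1}$ and $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] $|f-\widehat f(0)-\sum_jf_j|\le\Omega$ everywhere, $\deg\Omega\le m$, and $|\widehat\Omega(k)|\le CV/m$.
\item[(ii)] $\widehat f_j$ is supported in $2^{-j-2}m\le|k|\le2^{-j}m$, and $|\widehat f_j(k)|\le V/|k|$.
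\item[(iii)] $\sum_j|f_j|\le CV$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an even smooth function $0\le\chi\le1$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $m_j=2^{-j}m$ and
\[
f^{(a)}(x)=\sum_k\chi(k/a)\widehat f(k)e(kx),\qquad f_j=f^{(m_j)}-f^{(m_{j+1})}.
\]
Then (ii) holds, and $\widehat f(0)+\sum f_j=f^{(m)}$.

The function $\psi(x)=\mathbf 1_{x>0}-\int_{-\infty}^x\widehat\chi$ is bounded and rapidly decreasing. Regard $f$ as a periodic function on $\R$. At its points of continuity,
\[
f(x)-f^{(a)}(x)=\int_\R\psi(a(x-y))\,df(y).
\]
Let $\omega(x)=C\big(K_{Sine}(x,0)^2+K_{Sine}(x,\tfrac12)^2\big)$, with $C$ so large that $\omega\ge|\psi|$. Then $\Omega(x)=\int_\R\omega(m(x-y))\,|df(y)|$ satisfies (i). At a jump of $f$, the inequality follows by taking one-sided limits.

Finally, $f_j(x)=\int_\R\psi_1(m_j(x-y))\,df(y)$, where $\psi_1(x)=\psi(x/2)-\psi(x)$ satisfies $|\psi_1(x)|\le C\min(|x|,x^{-2})$. Hence $\sum_j|\psi_1(m_jx)|\le C\min(1,x^{-2})$, which gives (iii).
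\end{proof}

We now use a Taylor expansion whose length depends on the frequency. This device comes from the work of Radziwi\l\l\ and Soundararajan \cite{RaS} and Harper \cite{Har} on moments of $L$-functions.

\begin{proposition}\label{compare}
Let $f\in BV(V)$, and let $g$ be smooth with $|g^{(l)}|\le1$ for all $l\ge1$. In either model,
\[
|\E_\nu g(L(f))-\E g(L(f))|\le CN/t+Ct^C\varepsilon_t(\nu),
\]
where $C$ depends only on $V$.
\end{proposition}

\begin{proof}
The oscillation of $L(f)$ is at most $2NV$, so we may assume $t\ge48$. Choose $m=2^J$ with $t/48<m\le t/24$, and apply Lemma \ref{decomp}. Put $L_j=L(f_j)-\E L(f_j)$ and $k_j=2(j+1)^2$. For a deterministic number $c_0$,
\begin{equation}\label{smooth}
\Big|g(L(f))-g\Big(c_0+\sum_jL_j\Big)\Big|\le L(\Omega),\qquad\E L(\Omega)\le CN/t.
\end{equation}

Expand $g(c_0+\sum L_j)$ in $L_0$ through order $k_0-1$. Expand each resulting coefficient in $L_1$ through order $k_1-1$, and continue in this way. The result is
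\[
Q=\sum_{l_0<k_0,\ \dots,\ l_{J-1}<k_{J-1}}g^{(l_0+\dots+l_{J-1})}(c_0)\prod_j\frac{L_j^{l_j}}{l_j!}.
\]
For even $k$, let $\cosh_k$ be the Taylor polynomial of $\cosh$ of degree $k$. Bounding each odd term by its two neighbors gives $\sum_{l<k}|x|^l/l!\le3\cosh_kx$. The Taylor remainders therefore satisfy
\begin{equation}\label{taylor}
\Big|g\Big(c_0+\sum_jL_j\Big)-Q\Big|\le\mathcal R:=\sum_{j<J}3^j\frac{L_j^{k_j}}{k_j!}\prod_{i<j}\cosh_{k_i}L_i.
\end{equation}

Both $Q$ and $\mathcal R$ are polynomials in the traces. Give $p_k$ the weight $|k|$. Then their monomials have weight at most $\sum_jk_j2^{-j}m\le24m\le t$. The absolute values of the coefficients of $L_j=\sum_k\widehat f_j(k)(p_k-\E p_k)$ have bounded sum. Hence the corresponding sums for $Q-g(c_0)$ and $\mathcal R$ are at most $e^{CJ}\le t^C$. It follows that the expectations of $Q$, $\mathcal R$ and $L(\Omega)$ change by at most $Ct^C\varepsilon_t(\nu)$ when $\E$ is replaced by $\E_\nu$. By \eqref{smooth} and \eqref{taylor}, it remains to show that $\E\mathcal R\le CN/t$.

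Let $h=\sum_{i\le j}a_if_i$ with $|a_i|\le2$. Lemma \ref{decomp} gives
\[
\|h\|_\infty\le C,\qquad\|h\|_2^2\le C2^j/t,\qquad\sum_k|k||\widehat h(k)|^2\le C(j+1).
\]
By Lemma \ref{expmoment}, $\E\exp(\sum_{i\le j}a_iL_i)\le e^{v_j}$, where $v_j=C\min(2^jN/t,\,j+1)$. Averaging over signs and using $\cosh\ge1$, we obtain
\[
\E\Big[(\cosh2L_j-1)\prod_{i<j}\cosh L_i\Big]\le e^{v_j}-1\le v_je^{v_j}.
\]
Since $x^k/k!\le2^{-k}(\cosh2x-1)$ for even $k\ge2$,
\[
\E\mathcal R\le\frac{CN}t\sum_{j\ge0}6^je^{C(j+1)}2^{-2(j+1)^2}\le\frac{C'N}t.\qedhere
\]
\end{proof}

\subsection{Bulk rates}

We construct designs through their eigenangles. Averaging a polynomial over conjugation and restricting it to the maximal torus does not increase its degree. Suppose that a probability law on the torus satisfies
\begin{equation}\label{exact}
\E P=\E_{Haar}P\quad\text{for all }P\in\mathcal P_t,
\end{equation}
where $\mathcal P_t$ is the space of Weyl group invariant trigonometric polynomials of degree at most $t$ in each angle. Conjugation by an independent Haar matrix then produces a $t$-design. All our examples satisfy \eqref{exact}.

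\begin{proof}[Proof of Theorem \ref{counts}]
Let $\gamma$ be $1$-Lipschitz on $\Z$. Choose a real Schwartz function $\varphi$ such that $\widehat\varphi$ is supported in $(-1,1)$ and $\sum_l\widehat\varphi(\xi+l)=1$. Then $\varphi(l)=\mathbf1_{l=0}$ for integers $l$, and $\sum_l\varphi(x-l)=1$. The function $\widetilde\gamma(x)=\sum_l\gamma(l)\varphi(x-l)$ therefore extends $\gamma$ and satisfies $|\widetilde\gamma'|\le C$. Bernstein's inequality gives $|\widetilde\gamma^{(l)}|\le C(2\pi)^{l-1}$ for $l\ge1$. The upper bound follows from Proposition \ref{compare} with $f=2\pi\mathbf1_I$ and $g(x)=\widetilde\gamma(x/2\pi)/C$. A forced eigenangle shifts both counts by the same constant.

For the lower bound we use the lattice construction of \cite{Tao,LR1}. The Weyl density on $\T^N$ is a trigonometric polynomial of degree at most $2N$ in each variable. Put $M=t+2N+1$, and replace Lebesgue measure in each variable by the uniform measure on $\frac1M\Z/\Z$. The resulting law satisfies \eqref{exact}. The $M$ open arcs between lattice points contain no eigenangles of this design. One of them has Haar mean count at least $N/M$, and $M\le4t$ when $t\ge N$.
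\end{proof}

\begin{proof}[Proof of Theorem \ref{spacing}]
The expectation of $\prod p_{k_i}$ in the centered model equals that of $N^{-1}p_{-\sum k_i}\prod p_{k_i}$ in the original model. Both degrees of the latter product are at most $\sum|k_i|$. Hence $\varepsilon_t=0$ in the centered model of a $t$-design.

For $0<s<N$, the number $F_\nu(s)$ lies between the probabilities, in the centered model, that $L(\mathbf1_{(0,s/N]})\ge1$ and that $L(\mathbf1_{[0,s/N]})\ge1$. For the Haar measure both probabilities equal $F_{Haar}(s)$. The upper bound follows as in the previous proof, with $\gamma(l)=\mathbf1_{l\ge1}$. The case $s=0$ follows by right continuity.

For the lattice design, at least half of the spacing distribution lies in $[0,2]$, because its mean is one. This interval contains at most $2M/N+1$ atoms, so one of them has mass at least $N/(6M)$. Since $F_{Haar}$ is continuous, the distance is at least $N/(12M)\ge N/(48t)$.
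\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}(a)]
Rescaling a compactly supported smooth function does not change its total variation. If $t_N/N\to\infty$, Proposition \ref{compare} with $g=\cos$ and $g=\sin$ shows that the characteristic functional of the bulk process has the same limit as for the Haar measure. If $t_N/N$ is bounded along a subsequence, the bulk processes of the lattice designs lie on lattices with mesh bounded below. They cannot converge to the sine process.
\end{proof}

\subsection{An explicit design with double eigenvalues}\label{explicit}

From now on $G=\UN$ and $n=N+t$. Write $\Delta_r(\theta)=\prod_{i<j\le r}(e(\theta_i)-e(\theta_j))$ and $\Delta=\Delta_N$. The Haar correlation functions are
\[
\rho_r(\theta_1,\dots,\theta_r)=\frac1{(N-r)!}\int|\Delta|^2\,d\theta_{r+1}\cdots d\theta_N=\det\big(D_N(\theta_i-\theta_j)\big)_{i,j=1}^r.
\]
They are Gram determinants, so Fischer's inequality gives
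\begin{equation}\label{fischer}
\rho_{k+l}(\theta,\theta')\le\rho_k(\theta)\rho_l(\theta').
\end{equation}

\begin{lemma}\label{kappa}
For $2\le r\le N$, the quotient $\rho_r/|\Delta_r|^2$ is a trigonometric polynomial. Its maximum $\kappa_r$ is attained whenever all the variables are equal. Moreover,
\[
\kappa_2=\frac{N^2(N^2-1)}{12},\qquad c_rN^{r^2}\le\kappa_r\le C_rN^{r^2}.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\rho_r$ is the sum of $|\det(e(j_a\theta_b))_{a,b}|^2$ over $0\le j_1<\dots<j_r<N$. Up to sign, each determinant is $\Delta_r$ times a Schur polynomial. That polynomial is homogeneous, has nonnegative coefficients, and equals $\prod_{a<b}(j_b-j_a)/(b-a)$ at $(1,\dots,1)$. Summing the squares of these values proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multiple}(a)]
The upper bound is Montgomery's argument with an optimized test function. Let
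\[
v=\frac{(t+1)(t+2)(t+3)}{12},\qquad H(z)=\frac1v\sum_{k=0}^{t+1}\Big(k-\frac{t+1}2\Big)z^k .
\]
Then $H(1)=0$, $H'(1)=1$ and $\int_\T|H(e(x))|^2dx=1/v$. The function $f(x)=|H(e(x))/(e(x)-1)|^2$ has degree $t$ and satisfies $f(0)=1$. For any $t$-design,
\[
N\fm_2(\nu)\le\E_\nu\sum_{i\ne j}f(\theta_i-\theta_j)=\int_\T f(x)\rho_2(x,0)\,dx\le\frac{\kappa_2}v.
\]

For the lower bound, let $A(\theta)$ be the antisymmetric matrix with off-diagonal entries $1/\sin\pi(\theta_i-\theta_j)$. Matrices of this form occur in Moser's Lax pairs \cite{Moser}. For $\sigma\in\{\pm1\}^N$, set
\begin{equation}\label{W}
W(\theta,\sigma)=|\Delta|^2\det\Big(I+\frac1n\operatorname{diag}(\sigma)A\Big)=\sum_{S\subset\{1,\dots,N\}}n^{-|S|}\Big(\prod_{i\in S}\sigma_i\Big)|\Delta|^2\det A_S.
\end{equation}
Here $A_S$ is a principal submatrix. Expand $\det A_S$ over permutations. A given pair of indices occurs at most twice in the denominator of a term, so $|\Delta|^2=\prod_{i<j}4\sin^2\pi(\theta_i-\theta_j)$ cancels all poles. Each variable then occurs in $2N-2$ or $2N-4$ sine factors. Thus $|\Delta|^2\det A_S$ is a trigonometric polynomial of degree at most $N-1$ in each variable, and $W$ is defined at all $\theta$.

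Give each $\theta\in(\frac1{2n}\Z/\Z)^N$ the mass
\begin{equation}\label{mass}
\frac{W(\theta,\sigma)}{N!\,(2n)^N},\qquad\text{where }\sigma_i=e(n\theta_i).
\end{equation}

\emph{Exactness.} Let $\phi$ be a trigonometric polynomial in one variable of degree less than $n$. The lattice average of $\phi$ is $\int\phi$, and the lattice average of $e(nx)\phi(x)$ is zero. When we sum \eqref{W} against $P\in\mathcal P_t$, only $S=\emptyset$ contributes. This proves \eqref{exact}. In particular, the total mass is one.

\emph{Positivity.} Suppose first that the $\theta_i$ are distinct, and group the indices by the sign of $\sigma_i$. The symmetric part of $\operatorname{diag}(\sigma)A$ is
\[
\begin{pmatrix}0&A_{+-}\\A_{+-}^T&0\end{pmatrix}.
\]
Up to signs of rows and columns, $A_{+-}/n$ is a submatrix of
\[
\Big(\frac1nD_n\Big(\frac{k-l-1/2}n\Big)\Big)_{k,l=0}^{n-1}.
\]
This is the transition matrix between two orthonormal Fourier bases of $\mathbb C^n$, so $\|A_{+-}\|\le n$. The real matrix $I+\frac1n\operatorname{diag}(\sigma)A$ therefore has a positive semidefinite symmetric part. Its real eigenvalues are nonnegative and the others come in conjugate pairs. Hence its determinant is nonnegative.

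Now suppose that $k\ge2$ of the angles coincide. They produce $k(k-1)$ vanishing sine factors in $|\Delta|^2$, and a permutation can cancel at most $k$ of them. Thus $W=0$ if $k\ge3$. If $k=2$, only permutations that transpose the two indices survive. This transposition, multiplied by the corresponding factor of $|\Delta|^2$, contributes $4\sigma_i\sigma_j/n^2=4/n^2$. So when there are $d$ double angles, $W$ is the product of $(4/n^2)^d$, the remaining factors of $|\Delta|^2$, and the determinant formed from the simple angles. It is again nonnegative. Hence \eqref{mass} defines a $t$-design.

\emph{The number of double eigenvalues.} Call this number $\mathcal D$. Set $\theta_1=\theta_2$ in \eqref{W}, extract the factor $4/n^2$, and sum over the other variables. All terms containing one of $\sigma_3,\dots,\sigma_N$ vanish. Lemma \ref{kappa} gives
\begin{equation}\label{meanD}
\E\mathcal D=\binom N2\cdot\frac1{2n}\cdot\frac4{n^2}\cdot\frac{\kappa_2}{N(N-1)}=\frac{\kappa_2}{n^3}.
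\end{equation}
For this design, $\fm_2=2\E\mathcal D/N=(N^3-N)/(6n^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}(b)]
By Theorem \ref{multiple}(a), the probability of a multiple eigenvalue is at most $N^4/t^3$. For the design \eqref{mass}, repeat the computation of \eqref{meanD} with $\theta_1=\theta_2$ and $\theta_3=\theta_4$. Together with \eqref{fischer}, it gives $\E\mathcal D(\mathcal D-1)\le(\E\mathcal D)^2$. The Cauchy--Schwarz inequality then yields
\[
\mathbb P(\mathcal D\ge1)\ge\frac{\E\mathcal D}{1+\E\mathcal D},\qquad\E\mathcal D=\frac{N^2(N^2-1)}{12(N+t)^3}.
\]
This proves the remaining assertions.
\end{proof}

\subsection{Higher multiplicities}\label{higher}

The other two constructions add to a lattice design certain signed terms that are invisible to $\mathcal P_t$. Their positivity is reduced to that of a partition function with small activities. A similar reduction is used for the realizability problem in \cite{KLS}.

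Fix $2\le r\le N$ and $M\ge n$. We call the elements of $\Z/M\Z$ sites. Consider the commutative real algebra generated by $X_x$ and $Y_x$, for all sites $x$, with the relations $X_x^2=X_xY_x=Y_x^2=0$. The generator $X_x$ represents one eigenangle at $x/M$, and $Y_x$ represents a block of $r$ eigenangles there.

If a monomial represents a list $\theta$ of exactly $N$ angles and $P\in\mathcal P_t$, define
\[
\cI_P(\text{monomial})=M^{-N}P(\theta)|\Delta'(\theta)|^2,
\]
where $\Delta'$ is $\Delta$ with the factors inside each block omitted. Set $\cI_P=0$ on the other monomials and extend linearly. The formula gives zero when a site is used twice, so it respects the relations.

Put $\cE=\prod_x(1+X_x)$. Since lattice averages are exact in degree less than $M$,
\begin{equation}\label{base}
\cI_P(\cE)=\E_{Haar}P,\qquad\cI_1(Y_y\cE)=M^{-r}\kappa_r.
\end{equation}
Call an element $\fn$ \textbf{null} if $\cI_P(\fn\mathcal Q)=0$ for all $P\in\mathcal P_t$ and all elements $\mathcal Q$. The null elements form an ideal. The next lemma is immediate from \eqref{base}.

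\begin{lemma}\label{principle}
Suppose that $\cZ-\cE$ is null and that $\cZ$ has nonnegative coefficients. Give each monomial the mass obtained by multiplying its coefficient in $\cZ$ by its value under $\cI_1$. This is a probability law on spectra that satisfies \eqref{exact}.
\end{lemma}

To find null elements, let $\mathcal Q$ be a monomial representing $N-r$ angles. There is a trigonometric polynomial $\phi$, of degree at most $n-r$ in each of $r$ variables, such that
\begin{equation}\label{phi}
\cI_P(X_{x_1}\cdots X_{x_r}\mathcal Q)=|\Delta_r(x/M)|^2\phi(x/M),\qquad\cI_P(Y_y\mathcal Q)=\phi(y/M,\dots,y/M).
\end{equation}

\begin{proof}[Proof of Theorem \ref{multiple}(c)]
For the upper bound, let $l=1+\lfloor t/r^3\rfloor$ and $f=(D_l/l)^{2r^2}$. Sum $\prod_{a=2}^rf(\theta_{j_a}-\theta_{j_1})$ over distinct indices $j_1,\dots,j_r$. This sum dominates the number of eigenvalues of multiplicity at least $r$. By inclusion--exclusion, it is a polynomial in the traces with both degrees at most $t$. Its expectation under a $t$-design is therefore the Haar expectation. By Lemma \ref{kappa}, this is at most
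\[
\kappa_r\int_{\T^{r-1}}|\Delta_r(0,x)|^2\prod_af(x_a)\,dx\le C_rN^{r^2}l^{1-r^2}.
\]
Here we used $f(x)\le C_r(1+l|x|)^{-2r^2}$ for $|x|\le\frac12$. Dividing by $N$ gives the upper bound.

For the lower bound, take $M=3rn$. Let $\mathcal V=2\mathcal F_{2n}-\mathcal F_n$, where $\mathcal F_k=D_k^2/k$ is the Fej\'er kernel, and put $v(x)=\mathcal V(x/M)/(3n)$. For each residue $i$ modulo $r$, and each trigonometric polynomial $\phi$ in one variable of degree at most $n$,
\[
\phi(0)=\sum_{x\equiv i\bmod r}v(x)\phi(x/M),\qquad\sum_{x\equiv i\bmod r}|v(x)|\le3.
\]
Apply this in $r-1$ of the variables in \eqref{phi}. With $z=M^{-r(r-1)}/(r6^r)$, it shows that
\[
\fn_y=zY_y-z\sum_{\substack{x_1,\dots,x_{r-1}\\x_i\equiv i\bmod r}}\frac{v(x_1)\cdots v(x_{r-1})}{|\Delta_r(0,x/M)|^2}\,X_yX_{y+x_1}\cdots X_{y+x_{r-1}}
\]
is null. Regard each term of the sum as an edge $\epsilon$ consisting of $r$ distinct sites, and let $w_\epsilon$ be its coefficient in $\fn_y$. Since $|\Delta_r|^2\ge M^{-r(r-1)}$ on these terms, the edges through any given site have total absolute weight at most $r3^{r-1}/(r6^r)\le2^{-r}$.

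Let $\cZ=\cE\prod_y(1+\fn_y)$. For disjoint sets $S,T$ of sites, the coefficient of $X_SY_T=\prod_SX_x\prod_TY_y$ is $z^{|T|}Z(S)$. Here $Z(S)$ is the sum of $\prod w_\epsilon$ over all families of disjoint edges in $S$. For $x\in S$,
\[
Z(S)=Z(S\setminus x)+\sum_{x\in\epsilon\subset S}w_\epsilon Z(S\setminus\epsilon).
\]
We claim that $Z(S)\ge\frac12Z(S\setminus x)>0$. By induction on $|S|$, we have $0<Z(S\setminus\epsilon)\le2^{r-1}Z(S\setminus x)$. The claim then follows from the recursion. Thus Lemma \ref{principle} applies.

The probability of an $r$-fold eigenangle at the site $y$ is
\[
\cI_1\Big(zY_y\cE\prod_{y'\ne y}(1+\fn_{y'})\Big)=z\,\cI_1(Y_y\cE)=zM^{-r}\kappa_r.
\]
For this design, $\fm_r=rzM^{1-r}\kappa_r/N\ge c_r(N/n)^{r^2-1}$. Finally, $n\le2t$ when $t\ge N$.
\end{proof}

\subsection{The optimal constant}\label{optimal}

We now take $r=2$. To reach the upper bound in Theorem \ref{multiple}(a), we must change the weight of close pairs by a factor that is not close to one. We first solve the problem for a single pair.

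\begin{lemma}\label{dual}
For every $0<a<12$ there are a number $b$ and a real even function $u$, with $\widehat u\in C_c^\infty(\R)$, such that
\[
\inf_\R(1+u)>0,\qquad\widehat u(\xi)=\tfrac a2\xi^2+b\quad\text{for }|\xi|\le1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the affine space of real functions $u$ such that $\widehat u\in C_c^\infty$ and $\widehat u-a\xi^2/2$ is constant on $[-1,1]$. Let $\mathcal O=\{v\in C_0(\R):\inf(1+v)>0\}$. This is an open convex set of real functions. It suffices to show that $\mathcal A$ meets $\mathcal O$, since we can then take the even part of a common element.

Suppose they are disjoint. By the Hahn--Banach theorem, there is a nonzero finite signed measure $\mu$ such that $\int v\,d\mu\ge\int u\,d\mu$ for all $v\in\mathcal O$ and $u\in\mathcal A$. Since $\mathcal O$ contains all nonnegative functions in $C_0(\R)$, the measure $\mu$ is positive. Taking the infimum over $v$ gives
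\begin{equation}\label{separate}
\int u\,d\mu\le-\mu(\R)\quad\text{for all }u\in\mathcal A.
\end{equation}
In particular, the left side is constant on $\mathcal A$. Varying $\widehat u$ outside $[-1,1]$ shows that $d\mu=F\,dx$, with $F\ge0$ and $\widehat F$ supported in $[-1,1]$. Varying $b$ shows that $F(0)=0$. Now \eqref{separate} reads $\int F\le aF''(0)/(8\pi^2)$.

By the Fej\'er--Riesz theorem on the line \cite[Theorem 7.5.1]{Boas}, a nonnegative integrable function with spectrum in $[-1,1]$ is $|H|^2$ for some $H\in L^2$ with spectrum in $[-\frac12,\frac12]$. Applying this to $F$, we have $H(0)=0$ and
\[
F''(0)=2|H'(0)|^2\le8\pi^2\int_{-1/2}^{1/2}\xi^2\,d\xi\int F=\frac{8\pi^2}{12}\int F.
\]
Thus $\int F\le\frac a{12}\int F$, a contradiction.
\end{proof}

We will use the following form of the theorem of Koteck\'y and Preiss \cite{KP}. Consider a finite family of polymers $\gamma$, each with a nonempty finite support and a real weight $w(\gamma)$. Let $Z$ be the sum of $\prod w(\gamma)$ over all families with disjoint supports. If
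\begin{equation}\label{KP}
\sum_{\gamma:\ \Gamma\in\operatorname{supp}\gamma}|w(\gamma)|e^{|\operatorname{supp}\gamma|}\le1\quad\text{for every }\Gamma,
\end{equation}
then $Z\ne0$. Scaling the weights continuously to zero shows that $Z>0$.

\begin{proof}[Proof of Theorem \ref{multiple}(b)]
Only the lower bound remains. Fix $0<a<12$ and take $u$ from Lemma \ref{dual}. Constants in this proof may depend on $u$. Choose an integer $\ell\ge2$ such that $\widehat u$ is supported in $[1-\ell,\ell-1]$. Put $M=\ell n$ and
\[
u_M(x)=\sum_{l\in\Z}u\Big(\frac{x+lM}\ell\Big).
\]
For large $n$ we have $1+u_M\ge c>0$. Also $|u_M(x)|\le C_p(1+|x|)^{-p}$ for every $p$, where $|x|$ is the cyclic distance to $0$.

\emph{Null elements.} As a function of $\theta=x/M$, the function $u_M$ has Fourier coefficients $\widehat u(k/n)/n$. Let $\Phi(\theta)=|e(\theta)-1|^2\phi(\theta)$ have degree less than $n$. Then $\Phi(0)=0$ and $\Phi''(0)=8\pi^2\phi(0)$. The product $u_M\Phi$ has degree less than $M$, so
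\[
\frac1M\sum_xu_M(x)\Phi(x/M)=\frac1n\sum_k\Big(\frac{ak^2}{2n^2}+b\Big)\widehat\Phi(k)=-\frac a{n^3}\phi(0).
\]
By \eqref{phi}, the following elements are null:
\[
\fn_y=zY_y+\frac12\sum_{x\ne y}u_M(x-y)X_xX_y,\qquad z=\frac{aM}{2n^3}.
\]

\emph{The construction.} Let $R$ be a large integer, and let $n$ be large in terms of $R$. Partition the sites into intervals $\Gamma$, called cells, with lengths between $R$ and $2R$. Let $\Gamma^\circ$ be the set of sites of $\Gamma$ at distance more than $\sqrt R$ from its complement. With $\eta=R^{-2}$, put
\[
\cE_\Gamma=\prod_{x\in\Gamma}(1+X_x),\qquad\cZ_\Gamma=\cE_\Gamma+(1-\eta+\eta\cE_\Gamma)\sum_{y\in\Gamma^\circ}\fn_y,\qquad\cZ=\prod_\Gamma\cZ_\Gamma.
\]
Then $\cZ-\cE$ is null. The modification has full strength on a pair that is alone in its cell, and is small otherwise.

\emph{Coefficients of one factor.} There are three kinds of monomials in $\cZ_\Gamma$. In each case $S\subset\Gamma$.
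\begin{enumerate}
\item[(i)] The monomials $X_S$. If $S=\{x,y\}$, the coefficient is $1+\frac12(\mathbf1_{\Gamma^\circ}(x)+\mathbf1_{\Gamma^\circ}(y))u_M(x-y)$. Otherwise it is $1+O(\eta R)$. For large $R$, all these coefficients lie between two positive constants independent of $R$.
\item[(ii)] The monomials $Y_yX_S$ with $y\in\Gamma^\circ\setminus S$. The coefficient is $z$ if $S$ is empty, and $\eta z$ otherwise.
\item[(iii)] The monomials $X_xX_S$ with $x\notin\Gamma$. The coefficient has absolute value at most
\[
q(\Gamma,x)=\sum_{y\in\Gamma^\circ}|u_M(x-y)|.
\]
\end{enumerate}
Only the third kind can have a negative coefficient. By the decay of $u_M$, every cell satisfies
\begin{equation}\label{tails}
\sum_{x\notin\Gamma}q(\Gamma,x)+\sum_{\Gamma'\ne\Gamma}\sum_{x\in\Gamma}q(\Gamma',x)\le4R\sum_{|x|>\sqrt R}|u_M(x)|\le CR^{-10}.
\end{equation}

\emph{Positivity.} Fix a monomial $X_SY_T$ in the full algebra. Its coefficient in $\cZ$ is zero unless $T\subset\bigcup\Gamma^\circ$ and $T$ has at most one site in each cell. Assume that both conditions hold.

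In the expansion of $\prod\cZ_\Gamma$, draw an arrow $(\Gamma,x)$ when the factor $\cZ_\Gamma$ supplies a monomial of kind (iii) with outside site $x$. The admissible sets of arrows have distinct source cells, none meeting $T$, and distinct targets in $S$. The arrows determine the term, because each cell must supply all its own sites in $S\cup T$ that are not targets. The empty set of arrows gives a term $w_0>0$.

Regard the arrows as the edges of a multigraph on the cells. The ratio of a term to $w_0$ is a product over the connected components of this multigraph. Hence the coefficient of $X_SY_T$ is $w_0Z$, where $Z$ is a polymer partition function. Its polymers are the connected admissible sets of arrows, and the support of a polymer is the set of cells that it touches.

By (i)--(iii), the source of an arrow $(\Gamma,x)$ contributes a ratio of absolute value at most $Cq(\Gamma,x)$. A touched cell that is not a source contributes at most $CR^2$. Therefore
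\[
|w(\gamma)|\le\prod_{(\Gamma,x)\in\gamma}CR^2q(\Gamma,x).
\]
By \eqref{tails}, these arrow weights have sum at most $\beta=CR^{-8}$ at each cell.

The polymers with $k$ arrows that touch a given cell have total absolute weight at most $(4\beta)^k$. To see this, explore a polymer by depth-first search from that cell, recording each edge to an already visited cell as a leaf. This gives one of at most $4^k$ rooted plane trees with $k$ edges. For a fixed tree, summing from the leaves gives a factor of at most $\beta$ for each edge.

The support of such a polymer has at most $k+1$ cells. For large $R$ we have $\sum_{k\ge1}(4\beta)^ke^{k+1}\le1$, so \eqref{KP} holds and $Z>0$. Lemma \ref{principle} now gives a $t$-design.

\emph{The number of double eigenvalues.} Let $y\in\Gamma^\circ$. Since each $\cZ_{\Gamma'}-\cE_{\Gamma'}$ is null, the probability of a double eigenangle at $y$ is
\begin{align*}
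z\,\cI_1\Big(Y_y(1-\eta+\eta\cE_\Gamma)\prod_{\Gamma'\ne\Gamma}\cE_{\Gamma'}\Big)
&\ge z\Big(\cI_1(Y_y\cE)-\sum_{x\in\Gamma}\cI_1(Y_yX_x\cE)\Big)\\
&\ge\frac{z\kappa_2}{M^2}\Big(1-\frac{2RN}M\Big).
\end{align*}
The first inequality holds because $\cI_1$ is nonnegative on monomials. The second uses \eqref{base} and $\rho_3\le N\rho_2$, a case of \eqref{fischer}. There are at least $(1-2R^{-1/2})M$ such sites $y$. Hence
\[
\fm_2(N,t)\ge\frac a{12}\Big(1-\frac2{\sqrt R}\Big)\Big(1-\frac{2RN}n\Big)\frac{N^3-N}{n^3}.
\]
Let $t/N\to\infty$, then $R\to\infty$, and finally $a\to12$.
\end{proof}

\subsection{Point processes on the line}

\begin{proof}[Proof of Theorem \ref{line}]
Take $t=\lceil BN\rceil$ and one of the designs from Sections \ref{explicit}--\ref{optimal}, with its other parameters fixed. Let $\alpha$ be an independent uniform variable on $[0,1]$, and put
\[
\mathcal X_N=\{N(\theta_j+\alpha+l):1\le j\le N,\ l\in\Z\}.
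\]
This process is stationary. It lies on a translate of a lattice whose mesh converges to a positive number, and its multiplicities are at most $r$.

Encode $\mathcal X_N$ by the offset of the lattice and by its sequence of multiplicities in the compact space $\{0,\dots,r\}^\Z$. Along a subsequence, these data converge in law and define a stationary process $\mathcal X$. Distinct sites cannot merge, so the intensity of the points of each multiplicity converges. The number of points in a unit interval is uniformly bounded, so the left side of \eqref{mimic} also converges for every Schwartz function.

Suppose that $\widehat f$ is supported in $[-B,B]^k$. Then $f_N(\theta)=\sum_{l\in\Z^k}f(N(\theta+l))$ is a trigonometric polynomial of degree at most $t$ in each variable. Property \eqref{exact} is preserved by rotation, and it gives
\[
\E\sum_{j_1,\dots,j_k\text{ distinct}}f_N(\theta_{j_1}+\alpha,\dots,\theta_{j_k}+\alpha)=\int_{\R^k}f(x)\det\Big(\frac1ND_N\Big(\frac{x_i-x_j}N\Big)\Big)\,dx.
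\]
The right side tends to that of \eqref{mimic} by dominated convergence. The left side is the corresponding sum for $\mathcal X_N$, except that it omits the tuples containing two periodic copies of the same eigenangle. Such a tuple has a coordinate of size at least $N/2$, so the omitted contribution tends to zero. Thus $\mathcal X$ mimics the sine process at bandwidth $B$. The three constructions give (a), (c) and the lower bound in (b), respectively.

For the upper bound in (b), let $H$ be a real odd Schwartz function with $H'(0)=1$ and with $\widehat H$ supported in $(-B/2,B/2)$. Put $g(x)=H(x)/x$. Apply \eqref{mimic} to $g(x-y)^2h(x)$, where $h\ge0$ is a Schwartz function with integral one and sufficiently small Fourier support. Since $1-K_{Sine}(x,0)^2\le\pi^2x^2/3$,
\[
\fm_2(\mathcal X)\le\int g(x)^2\big(1-K_{Sine}(x,0)^2\big)\,dx\le\frac{\pi^2}3\int H^2.
\]
The infimum of $\int H^2$ over these functions is $\big(\int_{-B/2}^{B/2}4\pi^2\xi^2\,d\xi\big)^{-1}=3/(\pi^2B^3)$. Hence $\fm_2(\mathcal X)\le B^{-3}$.
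\end{proof}

\end{document}
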